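# Non-Overlapping Codes Are Optimal Fractional Hitting Sets at Low Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch made of super-$k$-mers is small when few minimizers account for many $k$-mers. Rouzé, Martayan, Marchet and Limasset showed that a fraction $f$ of the $k$-mers of a random DNA sequence can be covered with density at most $2f/(w+1)+o(1/w)$, where $w=k-m+1$ and the minimizer length satisfies $m>(3+\varepsilon)\log_4 w$. They asked for the lowest possible density.

We answer this question at low coverage. For $m<w$, a non-overlapping code with $n$ words, where $(n+1)w\le 4^m/12$, has exactly the minimum density among all ordered sets of $m$-mers with at least the same coverage. When $f\le 1/13$ and $4^m\ge 400w$, this gives an explicit formula for the optimum, up to $3\cdot4^{-m}$. For $m\ge w$ and $f\le 0.09$, the optimum is $f/w$, up to $4^{-m}$.

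For every fixed $0<f<1$, we also determine the optimum in two limits. It is $(2f+(1-f)\ln(1-f)+o(1))/w$ when $m/w\to0$ and $w/4^m\to0$, and it is within $4^{-m}$ of $f/w$ when $m/w$ is large enough.

**2012 ACM Subject Classification** Computational genomics; Sketching and sampling

**Keywords and phrases** $k$-mer, minimizer, density, fractional hitting set, non-overlapping code

## 1 Introduction

Large sequence collections are commonly compared through sketches that retain a fixed fraction of their $k$-mers. If the retained $k$-mers are scattered, each must be stored separately. If they come in runs, one short string represents a whole run. The cost of a sketch therefore depends on which $k$-mers it retains.

Rouzé et al. [10] formalized this choice with *fractional hitting sets*. A set of $m$-mers is fixed, a $k$-mer is retained when it contains one of them, and consecutive $k$-mers with the same minimizer are stored together. The number of stored strings per position is the *density*. By thresholding a random hash, they retain a fraction $f$ of the $k$-mers with density at most about $2f/(w+1)$, where $w$ is the number of $m$-mers in a $k$-mer. Counting gives a lower bound of $f/w$, and they leave the optimum open.

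The case $f=1$ has since seen much progress, with better constructions [6, 13] and a strong lower bound [7]. That lower bound relies on every $k$-mer being covered. Sketching uses the opposite end of the range, with $f$ typically at most $1/100$ [10].

In this work we determine the optimum at that end. Our main result is that, for $m<w$, a set of $m$-mers whose occurrences cannot overlap is optimal in any order, provided it contains at most about a $1/(12w)$ fraction of all $m$-mers. The statement is exact for finite $m$ and $w$, and we compute the corresponding density. We then treat every fixed $f<1$, both for minimizers that are short compared with $w$ (but with $4^m\gg w$) and for minimizers that are long compared with $w$. Finally, for $m<w$ and small $f$, we show that even an offline sampling method can reduce the excess over $f/w$ only by a factor $1-O(f)$.

## 2 Preliminaries

We use the DNA alphabet $\Sigma$, of size $\sigma=4$. This value matters only for the existence of codes (Property 13), so Theorems 5, 6 and 11 hold over any alphabet. Given $1\le m\le k$, we write

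$$w=k-m+1,\qquad z=w-m,\qquad \mu=\sigma^{-m}.$$

Probabilities refer to a sequence of independent uniform letters indexed by $\mathbb Z$. The $m$-mer starting at position $i$ is $x_i$. *Window* $i$ is the $k$-mer made of $x_i,\dots,x_{i+w-1}$.

### Fractional hitting sets and density

► **Definition 1. (ordered fractional hitting set)** An *ordered FHS* is a set $\mathcal F\subseteq\Sigma^m$ with a total order $\prec$. A window is *covered* if it contains a word of $\mathcal F$. It then *selects* the position of its smallest such word, the leftmost one in case of a tie. The *coverage* $f(\mathcal F)$ is the probability that a window is covered.

The windows that select a given position are consecutive, and they form a *super-$k$-mer*.

► **Definition 2. (density)** The *density* $d(\mathcal F)$ is the probability that a given position is selected by some window. We write $d^*(f)$ for the minimum density of an ordered FHS with coverage at least $f$.

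A position belongs to $w$ windows, and only occurrences of $\mathcal F$ can be selected. This gives the following bounds.

► **Property 3.** *Every ordered FHS satisfies $f(\mathcal F)/w\le d(\mathcal F)\le|\mathcal F|\mu$.*

### Small minimizers and universal hitting sets

The *small minimizers* of [10] give each $m$-mer an independent uniform hash in $[0,1]$, keep those below $p=1-(1-f)^{1/w}$, and order them by hash. If $m>(3+\varepsilon)\log_\sigma w$, their expected density is at most

$$\frac{2f}{w+1}+o(1/w)\tag{1}$$

[10, Theorem 11]. Drawing them from a universal hitting set of density $d_{\mathcal U}$ gives the bound $f\,d_{\mathcal U}+o(1/w)$ [10, Theorem 14].

Kille et al. [7] proved that a minimizer scheme covering all $k$-mers has density at least $\lceil (w+m)/w\rceil/(w+m)$. Hence no choice of $\mathcal U$ brings the term $f\,d_{\mathcal U}$ below

$$\frac{2f}{w+m}.\tag{2}$$

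### Non-overlapping codes

► **Definition 4. (non-overlapping code)** A set $\mathcal C\subseteq\Sigma^m$ is a *non-overlapping code*, or simply a *code*, if no nonempty proper prefix of a word of $\mathcal C$ is a suffix of a word of $\mathcal C$.

Equivalently, any two occurrences of words of $\mathcal C$ are at least $m$ positions apart. The probability of avoiding a code is given by a classical recurrence [8, 1]:

$$Z_s(c)=1\quad(s\le0),\qquad Z_{s+1}(c)=Z_s(c)-c\,Z_{s+1-m}(c)\quad(s\ge0).$$

For $s\ge0$, its solution is $Z_s(c)=\sum_{j\ge0}\binom{s-(j-1)(m-1)}{j}(-c)^j$, where $\binom Nj=0$ for $N<j$.

## 3 Optimal Fractional Hitting Sets

This section states our results. The proofs are in the appendix.

### Density of a code

For $m<w$, define

$$D(c)=\frac{2\,(1-Z_w(c))-(w-m)\,c\,Z_{w-m+1}(c)}{w+m}.$$

► **Theorem 5.** *Let $m<w$, let $\mathcal C$ be a code in any order, and let $c=|\mathcal C|\mu$. The density of $\mathcal C$ depends only on its size, and*

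$$f(\mathcal C)=1-Z_w(c),\qquad |d(\mathcal C)-D(c)|\le\mu.$$

The first term of $D(c)$ is exactly (2). The second term is the gain over that barrier.

### Optimality at low coverage

Our main theorem shows that no further gain is possible at low coverage.

► **Theorem 6. (exact optimality)** *Let $m<w$, and let $\mathcal C$ be a code with $n\ge1$ words, in any order, such that $(n+1)w\mu\le1/12$. Every ordered FHS $\mathcal F$ with $f(\mathcal F)\ge f(\mathcal C)$ satisfies*

$$d(\mathcal F)\ge d(\mathcal C).$$

It is easy to see that a code maximizes coverage for a given number of words (Lemma 14). This does not imply the theorem, because an occurrence adds to the density only if it is selected. A competing set may have many more words, ordered so that overlaps suppress the occurrences that would give short super-$k$-mers. The proof shows that such overlaps cost at least as much as they save.

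► **Corollary 7.** *Let $m<w$, $4^m\ge400w$ and $0<f\le1/13$. Let $c$ be the unique solution of $Z_w(c)=1-f$ in $[0,1/w]$. Then*

$$|d^*(f)-D(c)|\le3\mu .$$

*If moreover $w<2m$, then $D(c)=\dfrac{2f}{w+\sqrt{w^2-2z(z+1)f}}$.*

### Short minimizers

When $m$ is small compared with $w$, the restriction on $f$ can be removed asymptotically. Let

$$\Phi(f)=2f+(1-f)\ln(1-f)=f+\tfrac12f^2+O(f^3).$$

► **Theorem 8.** *For $m<w$, every ordered FHS with coverage $f<1$ has density at least*

$$\frac{2f+(1-f+2m/z)\ln(1-f)}{w+m}.$$

*If $0<f<1$ is fixed, $m/w\to0$ and $w\mu\to0$, then $d^*(f)=(\Phi(f)+o(1))/w$.*

The condition $w\mu\to0$ only requires $m-\log_\sigma w\to\infty$, which is about a third of the length needed for (1). The same function gives the true density of small minimizers.

► **Property 9.** *For fixed $0<f<1$ and $m>(3+\varepsilon)\log_\sigma w$, small minimizers have expected density $(\Phi(f)+o(1))/w$ as $w\to\infty$.*

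Small minimizers of such lengths are thus asymptotically optimal when $m=o(w)$. Section 5 shows that they can be suboptimal when $m$ is proportional to $w$.

### Long minimizers

► **Theorem 10.** *We have $f/w\le d^*(f)\le f/w+\mu$ in each of the following cases:*

1. *$m\ge w$ and $f\le 9/100$;*
2. *$m\ge qw+t-2$ for some integers $q\ge2$ and $t\ge1$, and $f\le(1-1/q)(1-(qw)^2\sigma^{-t})$.*

*In particular, this holds for any fixed $f<1$ once $m/w$ is large enough.*

### Arbitrary sampling methods

One could retain $k$-mers by some other rule, and choose positions without using an order. At low coverage this brings very little.

► **Theorem 11.** *Let $m<w$, and let $\mathcal K\subseteq\Sigma^k$ contain a fraction $f\le1/5$ of the $k$-mers. Consider any method that reads a whole sequence and chooses positions so that each occurrence of a $k$-mer of $\mathcal K$ contains the $m$-mer at a chosen position. Let $d$ be the lower limit of the expected fraction of chosen positions on long random sequences. Then*

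$$d\ge\frac fw+(1-5f)^2\,\frac{z(z+1)f^2}{2w^3}.$$

*A code with coverage $f$ has density at most the same expression with $(1-f)^{-2}$ in place of $(1-5f)^2$.*

## 4 Construction

### 4.1 Related work

#### Low-density minimizers

For $f=1$, the density $1/w$ can be approached as $m$ grows with $w$ fixed [9, 6]. The second case of Theorem 10 adapts the idea of the mod-minimizer [6] and of open syncmers [2], which is to decide according to the position of the smallest shorter word. Shur [12] studies minimizers of exactly minimum density for $f=1$.

Our proof of Theorem 5 refines the count of charged contexts in [14, 10]. The lower bound of Theorem 8 starts from the cyclic-string argument of Kille et al. [7], and adds an estimate for the uncovered windows.

#### Words with few overlaps

Frith, Noé and Kucherov [3] proposed seeding at minimally overlapping words because their occurrences are well spread. Polar sets [15] enforce spacing on a given reference. Groot Koerkamp [5] observes that a minimizer scheme with only two samples per cycle in the argument of [7] cannot sample overlapping words. The idea of avoiding overlaps is therefore not ours. Our contribution is the proof that it minimizes density at a prescribed low coverage.

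The inequality in Lemma 14(iii) is a one-dimensional case of Shearer's bound [11].

### 4.2 An explicit code

The following construction is due to Gilbert [4] and Levenshtein [8]. The size estimate follows the union bound of Blackburn [1].

► **Definition 12. (Gilbert–Levenshtein code)** For $1\le r\le m-2$, take the words consisting of $A^r$, a letter other than $A$, then $m-r-2$ letters that do not contain $A^r$, and a last letter other than $A$.

A proper suffix of such a word neither starts with $A^r$ nor consists only of $A$'s, so these words form a code. Any subset of a code is again a code.

► **Property 13.** *For every $m$, there is a code with $|\mathcal C|\mu\ge 9/(100m)$.*

**Proof.** For $m\le2$, take $\{A\}$ or $\{AC,AG,AT\}$. For $m\ge3$, choose $r$ with $y=m4^{-r}\in(1/5,4/5]$. Then $1\le r\le m-2$, and a union bound gives

$$|\mathcal C|\mu\ge4^{-r}(3/4)^2(1-m4^{-r})=\frac{9y(1-y)}{16m}\ge\frac9{100m}.\qquad◀$$

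## 5 Results

The parameters $k=31$ and $m=15$, used in [10], give $w=17$. For every $f\le1/13$, Corollary 7 shows that the optimum is

$$\frac{2f}{17+\sqrt{289-12f}}$$

up to $3\cdot10^{-9}$. This is about $f/17$, whereas the main term of (1) is $f/9$.

The table gives limits of $w$ times the density as $w\to\infty$, with $m>(3+\varepsilon)\log_\sigma w$. All entries are computed from the formulas above.

| $m/w$ | $f$ | Bound (1) | Barrier (2) | Small minimizers | Optimum |
|---|---|---|---|---|---|
| $\to0$ | 0.5 | 1 | 1 | 0.65343 | 0.65343 |
| $\to0$ | 0.05 | 0.1 | 0.1 | 0.05127 | 0.05127 |
| $\to2/3$ | 0.05 | 0.1 | 0.06 | 0.05127 | 0.05014 |

In the last row, a code divides the excess of small minimizers over the counting bound by about nine.

## 6 Conclusion

We determined the lowest density of a fractional hitting set on random sequences at low coverage, and found that non-overlapping codes attain it when $m<w$. For short and for long minimizers, we obtained the asymptotic optimum at every fixed coverage below 1.

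Two questions remain. First, we do not determine the optimum when $m$ is proportional to $w$ and $f$ is large. The constant $1/12$ comes from our estimates, and codes may well be optimal beyond it. Second, a fixed code does not give every $k$-mer the same chance of being retained, as [10] aims to do for similarity estimation. It would be useful to know how much density that additional requirement costs.

## A Useful lemmas

For $\mathcal G\subseteq\Sigma^m$, let $b_s(\mathcal G)=\mathbb P(x_1,\dots,x_s\notin\mathcal G)$, with $b_s=1$ for $s\le0$. For $s\ge0$, let $e_s=b_s-b_{s+1}$. By stationarity,

$$e_s=\mathbb P(x_0\in\mathcal G,\ x_1,\dots,x_s\notin\mathcal G)=\mathbb P(x_0\in\mathcal G,\ x_{-1},\dots,x_{-s}\notin\mathcal G).$$

In particular, $e_s$ is nonincreasing. We often use that $(x_i)_{i\le t}$ and $(x_i)_{i\ge t+m}$ are independent.

► **Lemma 14.** *Let $0\le c'\le c\le1/w$ and $0\le s\le w$.*

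*(i) $1-cs\le Z_s(c)\le(1-c)^s$ and $0\le Z_s(c)-Z_{s+1}(c)\le c$.*

*(ii) $Z_s(c')-Z_s(c)=(c-c')\sum_{l=0}^{s-1}Z_{l-m+1}(c)\,Z_{s-l-m}(c')\ge0$.*

*(iii) If $|\mathcal G|\mu=c$, then $b_s(\mathcal G)\ge Z_s(c)$.*

*For a code $\mathcal C$ of any size, with $c=|\mathcal C|\mu$, we have $b_s(\mathcal C)=Z_s(c)$, and (i) holds.*

**Proof.** Part (i) follows by induction from the recurrence, as the earlier terms are nonincreasing and lie in $[0,1]$.

Suppose that $y_s=1$ for $s\le0$ and $y_{s+1}=y_s-c\,y_{s+1-m}+r_s$ for $s\ge0$. Then

$$y_s=Z_s(c)+\sum_{i=0}^{s-1}r_i\,Z_{s-i-m}(c),$$

since both sides satisfy the same recurrence and initial conditions. Taking $y_s=Z_s(c')$ gives $r_s=(c-c')Z_{s+1-m}(c')$, which proves (ii).

Taking $y_s=b_s(\mathcal G)$ gives $r_s=c\,b_{s+1-m}-e_s$. Here $c\,b_{s+1-m}=\mathbb P(x_0\in\mathcal G,\ x_m,\dots,x_s\notin\mathcal G)$, so $r_s\ge0$, which proves (iii). For a code, $r_s=0$. The $Z_s(c)$ are then probabilities, and the induction for (i) applies again. ◀

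Fix an ordered FHS $\mathcal F$ and a word $u\in\mathcal F$. We write $\mathbb P_u$ and $\mathbb E_u$ for conditioning on $x_0=u$. Define

$$X=\min\{i\ge1:x_{-i}\in\mathcal F,\ x_{-i}\preceq u\},\qquad Y=\min\{i\ge1:x_i\in\mathcal F,\ x_i\prec u\},$$

$$\xi=(w-X)_+,\qquad\zeta=(w-Y)_+,\qquad S=\xi+\zeta,$$

with $\min\emptyset=\infty$. Under $\mathbb P_u$, the variable $X$ depends only on the letters before $x_0$, and $Y$ only on those after it. They are therefore independent. Both $\xi$ and $\zeta$ lie in $\{0,\dots,w-1\}$.

► **Lemma 15.** *We have*

$$f(\mathcal F)=\mu\sum_{u\in\mathcal F}\mathbb E_u(w-S)_+,\qquad d(\mathcal F)=\mu\sum_{u\in\mathcal F}\mathbb P_u(S<w).$$

*If $0<f\le f(\mathcal F)$, some initial segment of $\mathcal F$ has coverage in $[f,f+w\mu)$ and density at most $d(\mathcal F)$.*

**Proof.** Window $-l$ selects position $0$ exactly when $\zeta\le l\le w-1-\xi$. There are $(w-S)_+$ such windows, which gives both formulas. The terms for $u$ depend only on the words $\preceq u$. They are nonnegative, and each adds at most $w\mu$ to the coverage. So the shortest initial segment with coverage at least $f$ has the required properties. ◀

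► **Lemma 16.** *Let $A_i$ be the event that the leftmost smallest word of $\mathcal F$ among $x_0,\dots,x_w$ is at position $i$. Then $d(\mathcal F)=\mathbb P(A_0)+\mathbb P(A_w)-e_w(\mathcal F)$.*

**Proof.** By stationarity, $d(\mathcal F)$ is the probability that window $1$ starts a super-$k$-mer. This happens on $A_w$. It does not happen on $A_i$ for $0<i<w$, nor when no word of $\mathcal F$ is present. On $A_0$, it happens unless $x_1,\dots,x_w\notin\mathcal F$. ◀

## B Proofs of theorem 5 and property 9

**Theorem 5.** The coverage is given by Lemma 14. Let $n=|\mathcal C|$. An occurrence of the code has no other occurrence within distance $m-1$. Splitting the events of Lemma 16 according to the rank $j$ of the smallest word therefore gives

$$d(\mathcal C)=\mu\sum_{j=1}^n\big[Z_{z+1}((j-1)\mu)+Z_{z+1}(j\mu)\big]-c\,Z_{z+1}(c).$$

For $0\le t\le c$, keep each occurrence of $\mathcal C$ independently with probability $t/c$. The probabilities of avoiding the kept occurrences satisfy the recurrence of $Z_s(t)$. Hence $Z_{z+1}(t)$ is nonincreasing on $[0,c]$, with values in $[0,1]$. Comparing the sum with an integral,

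$$\Big|d(\mathcal C)-\Big(2\int_0^cZ_{z+1}(t)\,dt-c\,Z_{z+1}(c)\Big)\Big|\le\mu.$$

We claim the polynomial identity

$$(w+m)\int_0^cZ_{z+1}(t)\,dt=1-Z_w(c)+m\,c\,Z_{z+1}(c).$$

For $j\ge1$ and $N=w-(j-1)(m-1)$, the coefficient of $(-1)^{j-1}c^j$ is $\frac{w+m}j\binom N{j-1}$ on the left and $\binom Nj+m\binom N{j-1}$ on the right. These agree because $N-j+1+jm=w+m$. It follows that

$$D(c)=2\int_0^cZ_{z+1}(t)\,dt-c\,Z_{z+1}(c),\tag{3}$$

which completes the proof. ◀

**Property 9.** Under the hypothesis on $m$, the words $x_0,\dots,x_w$ are distinct with probability $1-o(1/w)$ [14, Lemma 9]. Their hashes are then independent. By Lemma 16, the expected density is

$$2\,\frac{1-(1-p)^{w+1}}{w+1}-p(1-p)^w+o(1/w).$$

We conclude using $(1-p)^w=1-f$ and $wp\to-\ln(1-f)$. ◀

## C Proof of theorem 6

We have $f(\mathcal C)\le nw\mu$. By Lemma 15, we may replace $\mathcal F$ by an initial segment and assume

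$$f(\mathcal C)\le f(\mathcal F)\le1/12.$$

We choose a number $v<w$ and show that $f-(w-v)d$ is at least as large for $\mathcal C$ as for $\mathcal F$.

### Step 1: the value of a word

For an integer $j\ge0$ with $jw\mu\le1/2$, let $\xi_j^\circ$ be a random variable with

$$\mathbb P(\xi^\circ_j\ge t)=1-Z_{z+1-t}(j\mu)\qquad(t\ge1).$$

By Lemma 14, this defines a law on $\{0,\dots,z\}$ that increases stochastically with $j$. It gives probability at least $1/2$ to $0$, and at most $j\mu$ to each other value.

For $j\ge1$, let $S_j^\circ$ be the sum of independent copies of $\xi^\circ_j$ and $\xi^\circ_{j-1}$. For the $j$-th word of a code, $S$ has the law of $S_j^\circ$. Set

$$v=\mathbb E[S_n^\circ\mid S_n^\circ<w],\qquad h(s)=(v-s)\mathbf 1_{s<w},\qquad V_j=\mathbb E\,h(S_j^\circ).$$

Then $V_n=0$, and Lemma 14(i) gives

$$0\le v\le\mathbb ES_n^\circ\le n\mu\,z(z+1)\le z/12.$$

By Lemma 15,

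$$f(\mathcal F)-(w-v)d(\mathcal F)=\mu\sum_{u\in\mathcal F}\mathbb E_uh(S),\qquad f(\mathcal C)-(w-v)d(\mathcal C)=\mu\sum_{j=1}^nV_j.\tag{4}$$

For an integer $0\le y<z$,

$$\mathbb E\,h(\xi_j^\circ+y+1)-\mathbb E\,h(\xi_j^\circ+y)=-\mathbb P(\xi_j^\circ+y\le w-2)+(w-1-v)\,\mathbb P(\xi_j^\circ=w-1-y).$$

Since $y\le w-2$, this is at most $-1/2+jw\mu\le0$. Increasing the two summands of $S_j^\circ$ one at a time shows that $V_j$ is nonincreasing in $j$. As $V_n=0$, we obtain

$$\sum_{j=1}^NV_j\le\sum_{j=1}^nV_j\qquad\text{whenever }Nw\mu\le1/2.\tag{5}$$

### Step 2: words of positive value

Call $u\in\mathcal F$ *useful* if $\mathbb E_uh(S)>0$. Let $\rho=11/72$.

► **Lemma 17.** *A useful word $u$ satisfies $\mathbb E_uS\le z/9$, and*

$$\mathbb P_u(1\le\xi\le t)\le\rho\min(1,t/z)\qquad\text{for all integers }t\ge1.$$

*The same bound holds for $\zeta$.*

**Proof.** We omit the index $u$ and write $e_s$ for the set of words $\preceq u$. Every estimate for $\xi$ also holds for $\zeta$, using the words $\prec u$.

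For $1\le i\le z$, the event $\xi=i$ requires such a word at distance $w-i$, and none at distances $m,\dots,w-i-1$. These positions are independent of $x_0$, so $\mathbb P(\xi=i)\le e_{z-i}$. The sequence $e_s$ is nonincreasing, and $e_0+\dots+e_{z-1}\le f(\mathcal F)\le1/12$. Therefore

$$\mathbb P(1\le\xi\le t)\le\frac t{12z}\qquad(0\le t\le z).\tag{6}$$

Let $a=\lfloor z/2\rfloor$, and put

$$P=\mathbb P(\xi\le a),\qquad P'=\mathbb P(a<\xi<w-a),\qquad Q=\mathbb P(\zeta\le a).$$

If $1\le\xi\le a$, then $X>a$, and a word of $\mathcal F$ occurs on the left at a distance in $[w-a,w-1]$. These two events are independent because $w-a\ge a+m$. The first has probability $P+P'$, so

$$\mathbb P(1\le\xi\le a)\le(P+P')/12.\tag{7}$$

We have $h(S)\le0$ unless $\xi,\zeta\le a$. If $a<\xi<w-a$ and $\zeta\le a$, then $z/2<S<w$. Thus

$$0<\mathbb E\,h(S)\le vPQ-(z/2-v)P'Q.$$

This gives $P,Q>0$ and $P'\le P/5$. By (7), $\mathbb P(\xi=0)\ge\frac9{10}P$. In the same way, $\mathbb P(\zeta=0)\ge\frac9{10}Q$.

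Now keep only the contributions of the disjoint events $\{\xi,\zeta\le a\}$, $\{\xi>a,\zeta=0\}$ and $\{\xi=0,\zeta>a\}$. We have $S<w$ on each of them. Moreover, $t-v\ge\frac56t$ for integers $t>a$, and $\frac9{10}\cdot\frac56=\frac34$. By independence,

$$0<\mathbb E\,h(S)\le vPQ-\tfrac34\big(Q\,\mathbb E\xi+P\,\mathbb E\zeta\big)\le PQ\big(v-\tfrac34\mathbb ES\big).$$

Hence $\mathbb ES\le4v/3\le z/9$. Finally, (6) gives

$$z/9\ge\mathbb E\xi\ge\sum_{t=0}^z\mathbb P(\xi>t)\ge(z+1)\big(\mathbb P(\xi>0)-\tfrac1{24}\big).$$

So $\mathbb P(\xi>0)\le\frac19+\frac1{24}=\rho$. Together with (6), this proves the lemma. ◀

Let $u_1\prec\dots\prec u_N$ be the useful words. Put $\mathcal G_j=\{u_1,\dots,u_j\}$ and $\gamma=N\mu$. Lemmas 15 and 17 give $1/12\ge f(\mathcal F)\ge\gamma(w-z/9)$, so

$$\gamma w\le3/32.\tag{8}$$

### Step 3: removing overlaps and the other words

Under $\mathbb P_{u_j}$, define

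$$X'=\min\{i\ge m:x_{-i}\in\mathcal G_j\},\qquad Y'=\min\{i\ge m:x_i\in\mathcal G_{j-1}\}.$$

Let $\xi'=(w-X')_+$, $\zeta'=(w-Y')_+$ and $S'=\xi'+\zeta'$. Then $\xi',\zeta'\le z$, and each takes any given positive value with probability at most $\gamma$. Set

$$\varphi=\xi-\xi'\ge0,\qquad\psi=\zeta-\zeta'\ge0,\qquad\delta_j=\mathbb E_{u_j}(\varphi+\psi),\qquad\Delta=\mu\sum_{j=1}^N\delta_j.$$

The pairs $(\xi,\xi')$ and $(\zeta,\zeta')$ are independent. We write

$$h(s)=v-s+K(s),\qquad K(s)=(s-w)_++(w-v)\mathbf 1_{s\ge w},$$

where $K$ is nondecreasing.

► **Lemma 18.** $\mathbb E_{u_j}h(S)\le\mathbb E_{u_j}h(S')-\delta_j/5$.

**Proof.** It suffices to show that $\mathbb E[K(S)-K(S')]\le\frac45\delta_j$. The inequality $S\ge w$ forces both $\xi>0$ and $\zeta>0$. Hence

$$(S-w)_+-(S'-w)_+\le\varphi\mathbf 1_{\zeta>0}+\psi\mathbf 1_{\xi>0}.$$

By Lemma 17 and independence, the right side has expectation at most $\rho\delta_j$.

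Next consider the event $\{S'<w\le S,\ \varphi\ge\psi\}$, and condition on $(\xi,\xi')$. There are two cases.

- If $\zeta'>0$, then $\zeta'$ is one of the $2\varphi$ integers in $[w-\xi'-2\varphi,\ w-\xi'-1]$. This has probability at most $2\gamma\varphi$.
- If $\zeta'=0$, then $1\le\zeta=\psi\le\varphi$. This case also requires $w\le\xi'+2\varphi\le3\max(z,\varphi)$. By Lemma 17, its probability is at most $\rho\varphi/\max(z,\varphi)\le3\rho\varphi/w$.

Adding the symmetric event with $\psi\ge\varphi$ gives $\mathbb P(S'<w\le S)\le(2\gamma+3\rho/w)\delta_j$. By (8),

$$\mathbb E[K(S)-K(S')]\le(4\rho+2\gamma w)\,\delta_j\le\Big(\frac{11}{18}+\frac3{16}\Big)\delta_j=\frac{115}{144}\,\delta_j\le\frac45\,\delta_j.\qquad◀$$

### Step 4: comparison with a code

Overlapping words leave more room for the words that follow them in the order. The next lemma bounds this benefit in terms of the same quantities $\delta_j$.

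► **Lemma 19.** $\mathbb E_{u_j}h(S')\le V_j+2z\Delta$.

**Proof.** Let $1\le s\le z$. The difference $b_s(\mathcal G_{j-1})-b_s(\mathcal G_j)$ is the probability that $s$ consecutive positions contain $u_j$ and no word of $\mathcal G_{j-1}$. Splitting according to the first occurrence of $u_j$,

$$b_s(\mathcal G_{j-1})-b_s(\mathcal G_j)\ge\mu\sum_{l=0}^{s-1}\mathbb P_{u_j}(X>l,\ Y>s-1-l).$$

Each summand is at least

$$\mathbb P(X'>l)\,\mathbb P(Y'>s-1-l)-\mathbb P(X\le l<X')-\mathbb P(Y\le s-1-l<Y').$$

The subtracted terms add up to at most $\delta_j$, because $\varphi$ counts the integers $l\in[0,w-1]$ with $X\le l<X'$, and likewise for $\psi$. The product equals $b_{l-m+1}(\mathcal G_j)\,b_{s-l-m}(\mathcal G_{j-1})$. Parts (iii) and (ii) of Lemma 14 now give

$$b_s(\mathcal G_{j-1})-b_s(\mathcal G_j)\ge Z_s((j-1)\mu)-Z_s(j\mu)-\mu\delta_j.$$

Summing over the ranks, and using (iii) once more,

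$$Z_s(j\mu)\le b_s(\mathcal G_j)\le Z_s(j\mu)+\Delta\qquad(0\le j\le N).$$

For $1\le t\le z$, we have $\mathbb P(\xi'\ge t)=1-b_{z+1-t}(\mathcal G_j)$. So $\xi'$ is stochastically at most $\xi^\circ_j$, and $\mathbb E\xi'\ge\mathbb E\xi^\circ_j-z\Delta$. The same holds for $\zeta'$ and $\xi^\circ_{j-1}$. Since $\xi'$ and $\zeta'$ are independent and $K$ is nondecreasing,

$$\mathbb E\,h(S')=v-\mathbb ES'+\mathbb EK(S')\le v-\mathbb ES_j^\circ+2z\Delta+\mathbb EK(S_j^\circ)=V_j+2z\Delta.\qquad◀$$

### Step 5: conclusion

Words that are not useful contribute at most $0$ to (4). By Lemmas 18 and 19,

$$f(\mathcal F)-(w-v)d(\mathcal F)\le\mu\sum_{j=1}^NV_j+\Big(2\gamma z-\frac15\Big)\Delta.$$

By (8), $2\gamma z\le3/16<1/5$. Using (5) and (4), we get

$$f(\mathcal F)-(w-v)d(\mathcal F)\le f(\mathcal C)-(w-v)d(\mathcal C).$$

Since $f(\mathcal F)\ge f(\mathcal C)$ and $v<w$, it follows that $d(\mathcal F)\ge d(\mathcal C)$. ◀

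## D Proof of corollary 7

By Lemma 14, $Z_w$ decreases strictly on $[0,1/w]$, and $Z_w(c)\le\exp(-cw)$ there. So $c$ exists, is unique, and satisfies $cw\le\ln(13/12)$.

Let $n=\lfloor c/\mu\rfloor$. Then $(n+1)w\mu\le\ln(13/12)+1/400<1/12$. Property 13 provides codes $\mathcal C_n$ and $\mathcal C_{n+1}$ with $n$ and $n+1$ words, and $f(\mathcal C_n)\le f\le f(\mathcal C_{n+1})$. By Theorem 6, or trivially if $n=0$,

$$d(\mathcal C_n)\le d^*(f)\le d(\mathcal C_{n+1}).$$

By (3) and Lemma 14(ii), $D'(t)=Z_{z+1}(t)-tZ'_{z+1}(t)$ lies in $[0,2]$ for $0\le t\le1/w$. Theorem 5 then places both densities within $3\mu$ of $D(c)$.

If $w<2m$, then $Z_{z+1}(c)=1-(z+1)c$, so $D(c)=c$ by (3). In this case $f=wc-z(z+1)c^2/2$, and we solve for $c$. ◀

## E Proof of theorem 8

**Cyclic strings.** Let $L=w+m=k+1$, and repeat a uniform word of length $L$ periodically. Any two consecutive windows have the same joint law as in a random sequence.

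In one period, let $N$ count the starts of super-$k$-mers, $C$ the covered windows, and $T$ the covered windows followed by an uncovered one. Then $C\le\min(L,wN)$. We claim that

$$LN+zT\ge2C.$$

This is clear if $N=0$ or $N\ge2$. If $N=1$, then $1\le C\le w<L$, so $T\ge1$ and the left side is at least $L+z=2w$. Taking expectations and dividing by $L$,

$$(w+m)\,d+z\,e_w\ge2f.\tag{9}$$

**Bounding $e_w$.** Let $0\le s<z$ and $t=z+1-s$. Dropping the conditions on $x_{s+1},\dots,x_{s+m-1}$ in the definition of $e_w$ gives $e_w\le e_sb_t$.

The product $b_sb_t$ is the probability that $x_1,\dots,x_s$ and $x_{s+m},\dots,x_w$ all avoid $\mathcal F$. Suppose that, on this event, the $m-1$ positions in between contain an occurrence of $\mathcal F$. The first such occurrence is preceded by $s$ free positions, and the last is followed by $t$ free positions. Hence

$$b_sb_t\le b_w+(m-1)\,e_{\max(s,t)}\le1-f+2m/z.$$

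The last step uses $e_j\le1/(j+1)$, which holds by monotonicity. Therefore

$$e_w\le(1-f+2m/z)\,\frac{e_s}{b_s}\le(1-f+2m/z)\ln\frac{b_s}{b_{s+1}}.$$

Summing over $0\le s<z$ and using $b_z\ge1-f$ gives $z\,e_w\le-(1-f+2m/z)\ln(1-f)$. With (9), this proves the first statement.

**Asymptotics.** For the lower bound, apply the first statement to an optimal FHS truncated as in Lemma 15. Its coverage tends to $f$.

For the upper bound, let $\lambda=-\ln(1-f)$ and $c=\mu\lceil\lambda/(w\mu)\rceil$. Then $cw\to\lambda$ and $cm\to0$, so Property 13 eventually provides a code with $|\mathcal C|\mu=c$. Its coverage is at least $1-(1-c)^w\ge f$.

By Lemma 14, $0\le Z_{s+1-m}-Z_s\le cm$. The recurrence then gives $|Z_s(c)-(1-c)^s|\le wc^2m=o(1)$ for $s\le w$. So $Z_w(c)$ and $Z_{z+1}(c)$ both tend to $1-f$. By Theorem 5,

$$w\,d(\mathcal C)\to2f-\lambda(1-f)=\Phi(f).\qquad◀$$

## F Proof of theorem 10

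Call a set of $m$-mers *spaced* if its occurrences are always at least $w$ apart. A spaced set with $n$ words has coverage $nw\mu$ and density $n\mu$, and its subsets are spaced. It is therefore enough to find a spaced set with coverage at least $f$, and to keep $\lceil f/(w\mu)\rceil$ of its words. The lower bound is Property 3.

In the first case, take the $m$-mers whose first $w$ letters belong to the code of length $w$ given by Property 13.

In the second case, fix an order on $\Sigma^t$, and let $N=qw-1$. Number the first $N$ $t$-mers of an $m$-mer from $1$ to $N$. Keep the $m$-mer if the leftmost smallest of them has its index in $\{w,2w,\dots,(q-1)w\}$.

Suppose that two kept $m$-mers occur at distance $0<i<w$. Their ranges of $t$-mers are $[1,N]$ and $[1+i,N+i]$, and both minima lie in the intersection of these ranges. The two minima are therefore at the same position. This position is congruent to both $0$ and $i$ modulo $w$, a contradiction. So the set is spaced.

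Two $t$-mers at different positions are equal with probability $\sigma^{-t}$, even if they overlap. When all $N$ are distinct, a uniformly random order keeps the $m$-mer with probability $(q-1)/N$. Some order thus gives coverage at least

$$\frac{w(q-1)}N\,(1-N^2\sigma^{-t})\ge f.$$

For the last assertion, take $q=\lfloor m/(2w)\rfloor$ and $t=\lfloor m/2\rfloor$. ◀

## G Proof of theorem 11

Here a window is called covered if it belongs to $\mathcal K$. We count expected numbers per position, along sequence lengths that realize $d$. The ends of the sequence have no effect in the limit.

Split the covered windows into maximal *chains*, in which successive windows are less than $w$ apart. A chosen position lies in windows of at most one chain. The *waste* of a chain is $w$ times the number of its chosen positions, minus the number of its windows. Waste is nonnegative, and its total rate is at most $\omega=wd-f$.

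A window starts a chain if it is covered and the previous $w-1$ windows are not. Let $g$ be the probability of this event. By stationarity, a window also ends a chain with probability $g$.

**A lower bound on the waste.** Suppose that a chain starts at $i$ and that a chain ends at $i+s$, where $k\le s\le2w-2$.

- If they are the same chain, it has at least two chosen positions and at most $s+1$ windows.
- Otherwise, the first chain has at least one chosen position and at most $s-w+1$ windows.

In both cases, the chain starting at $i$ has waste at least $2w-1-s$. The start and end events use disjoint letters, so they occur together with probability $g^2$. Ends of chains are at least $w$ apart, so at most one $s$ occurs for each $i$. Therefore

$$\omega\ge g^2\sum_{s=k}^{2w-2}(2w-1-s)=g^2\,\frac{z(z+1)}2.\tag{10}$$

**A lower bound on $g$.** We may assume $\omega\le z(z+1)f^2/(2w^2)$, since otherwise the lower bound holds already. Let $\beta$ be the probability that $w$ consecutive windows include a covered one. These windows span $2w-1$ $m$-mers, so

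$$\beta\le2wd\le2f+f^2\le\tfrac{11}5f.$$

We count the covered windows according to their distance from the start of their chain.

- Those at distance less than $w$ have rate at most $wg$.
- Each chain has at most $m-1$ windows at a distance in $[w,k-1]$. A chain that ends at such a distance has waste at least $z+1$, so these chains have rate at most $\omega/(z+1)$. A longer chain has a window at a distance in $[k,k+w-1]$, so by independence these chains have rate at most $g\beta$.
- A window at distance at least $k$ is preceded by a covered window at a distance in $[k,k+w-1]$. By independence, such windows have rate at most $f\beta$.

Since $(m-1)\omega/(z+1)\le mzf^2/(2w^2)\le f^2/8$, we obtain

$$f\le wg(1+\beta)+f^2/8+f\beta.$$

Hence $wg\ge f(1-f/8-2\beta)\ge f(1-5f)$. Substituting in (10) proves the lower bound.

**Codes.** Let $c=|\mathcal C|\mu$. A window contains $z(z+1)/2$ pairs of positions at distance at least $m$, so Bonferroni's inequality gives $f\ge wc-z(z+1)c^2/2$. Also, $1-f\le(1-c)^w$ gives $cw\le f/(1-f)$. Therefore

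$$d(\mathcal C)\le c\le\frac fw+\frac{z(z+1)f^2}{2w^3(1-f)^2}.\qquad◀$$
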